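\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\trinorm}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}
\def\O{\Omega}
\def\LT{{L_2(\O)}}
\def\HO{{H^1(\O)}}
\def\HOz{{H^1_0(\O)}}
\def\HB{{H^1_\beta(\O)}}
\def\cB{\mathcal{B}}
\def\cT{\mathcal{T}}
\def\fA{\mathfrak{A}}
\def\fB{\mathfrak{B}}
\def\fC{\mathfrak{C}}
\def\bb{\bm{b}}
\def\be{\bm{e}}
\def\bff{\bm{f}}
\def\br{\bm{r}}
\def\bv{\bm{v}}
\def\bw{\bm{w}}
\def\bx{\bm{x}}
\begin{document}
\title[A short convergence proof for the $W$-cycle]
{Multigrid methods for Karush-Kuhn-Tucker systems:
 a short convergence proof for the $W$-cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
 We give a short proof of the theorem of Brenner, Liu and Sung on the $W$-cycle
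 algorithm for the distributed optimal control of the Poisson equation.  For $P_1$
 elements on nested quasi-uniform meshes of a convex domain, and with sufficiently many
 smoothing steps, the algorithm contracts in the energy norm uniformly in the mesh level
 and the regularization parameter.  One test function reduces the approximation property
 to the Aubin-Nitsche estimate for the Laplacian, and one induction in $L_2$ treats all
 the levels.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:Introduction}
 Given a bounded convex polygon or polyhedron $\O\subset\mathbb{R}^d$ ($d=2,3$), a target
 $y_d\in\LT$ and a parameter $\beta>0$, consider the problem of minimizing
\begin{equation*}
 \frac12\|y-y_d\|_\LT^2+\frac\beta2\|u\|_\LT^2
\end{equation*}
 over the pairs $(y,u)\in\HOz\times\LT$ that satisfy $-\Delta y=u$ weakly.  If the optimal
 state is written as $\beta^{-\frac14}\tilde y$ and the optimal control as
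 $-\beta^{-\frac34}\tilde p$, then the Karush-Kuhn-Tucker conditions
 (cf. \cite{Troltzsch}) become
\begin{equation}\label{eq:KKT}
 \cB((\tilde p,\tilde y),(q,z))=-\beta^\frac14(y_d,q)_\LT\qquad\forall\,q,z\in\HOz,
\end{equation}
 with the symmetric indefinite form
\begin{equation}\label{eq:BDef}
 \cB((p,y),(q,z))=\beta^\frac12(\nabla p,\nabla q)_\LT-(y,q)_\LT-(p,z)_\LT
 -\beta^\frac12(\nabla y,\nabla z)_\LT.
\end{equation}

 Brenner, Liu and Sung \cite{BLS} (see also \cite{BLS2020}) designed a $W$-cycle algorithm
 for the $P_1$ discretization of \eqref{eq:KKT} on nested quasi-uniform meshes, using
 smoothers of the type in \cite{BLiS}.  Their main result \cite[Theorem~5.5]{BLS}
 concerns the cycle with $m$ pre-smoothing and $m$ post-smoothing steps, where $m$ exceeds
 a threshold independent of $\beta$ and of the mesh size $h_k$.  It bounds the contraction
 number in the energy norm by $C\gamma^{2m}$ if $\beta^\frac12h_k^{-2}<1$ and by $Cm^{-1}$
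 otherwise, where $C$ and $\gamma\in(0,1)$ are also independent of $\beta$ and $h_k$.
 Our aim is to prove this result (Theorem~\ref{thm:WCycle}) by a simpler argument, which
 rests on two observations.

 The first is that the Galerkin error for $\cB$ is no larger in $L_2$ than the error of the
 Ritz projection for the Laplacian.  This takes one test function to prove, and it replaces
 the quasi-optimality, regularity, error and duality estimates for the coupled system in
 \cite[Lemmas~2.1--2.3 and 4.4]{BLS}.

 The second is that the inexact coarse grid correction inherits the $L_2$ approximation
 property of the exact one, up to a factor of $2$.  We carry this statement, rather than the
 contraction number, through the induction.  It has the same form on every level, and it
 makes unnecessary the stability estimates, the transposition argument, the two separate
 two-grid analyses and the lemma on quadratic recursions in
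 \cite[Lemmas~4.5 and 5.1--5.4]{BLS}.  The later analysis of discontinuous Galerkin methods
 in \cite{Liu} follows the plan of \cite{BLS}.

 Several ingredients are known.  The norm equivalence in Lemma~\ref{lem:Fundamental} and
 the eigenvalue calculation for the smoother are those of \cite{BLS}, and we reprove them.
 Comparison with a Ritz projection goes back to Wheeler \cite{Wheeler}, and estimates of the
 type in Lemma~\ref{lem:Comparison} are familiar from the error analysis of optimal control
 problems (cf. \cite{Hinze} and \cite[Chapter~3]{HPUU}).  The approximation property as a
 bound on a difference of inverses is due to Hackbusch \cite{Hackbusch}, and our induction
 is a rearrangement of the classical perturbation argument found there.  Parameter-robust
 approximation properties of $L_2$ type appear in \cite{OR} for reaction-diffusion equations
 and in \cite{SSZ,TZ} for optimal control.  The last two papers use other smoothers and
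 other norms, and they obtain the rate $m^{-\frac12}$.  What we contribute is the short
 route from the Poisson equation to the energy norm estimates of \cite{BLS}.

 Section~\ref{sec:P1} contains the comparison with the Ritz projection, and
 Section~\ref{sec:MG} describes the algorithm.  The smoothing and approximation properties
 are proved in Section~\ref{sec:SA} and the theorem in Section~\ref{sec:Convergence}.
 Section~\ref{sec:Conclusions} comments on the scope of the argument.

 No constant below depends on $\beta$, on the mesh level or on the number of smoothing
 steps.  We write $a\lesssim b$ if $a\leq Cb$ for such a constant, and $a\approx b$ if also
 $b\lesssim a$.  Bold letters denote pairs of functions, and the inner product of two pairs
 is the sum of the inner products of their components.

\section{A $P_1$ Finite Element Method}\label{sec:P1}
\subsection{Properties of $\cB$}
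 The energy norm is given by
 $\|\cdot\|_\HB^2=\|\cdot\|_\LT^2+\beta^\frac12|\cdot|_\HO^2$.
 For $\bv=(p,y)$ and $\bw$ in $\HOz\times\HOz$, the Cauchy-Schwarz inequality and
 substitution in \eqref{eq:BDef} give
\begin{align}
 |\cB(\bv,\bw)|&\leq\|\bv\|_\HB\|\bw\|_\HB,\label{eq:Upper}\\
 \cB(\bv,(p-y,-p-y))&=\|\bv\|_\HB^2,\label{eq:Lower}\\
 \cB(\bv,(y,p))&=-\|\bv\|_\LT^2.\label{eq:Swap}
\end{align}
 The test function in \eqref{eq:Lower} has energy norm $\sqrt2\,\|\bv\|_\HB$.

\subsection{Comparison with the Ritz Projection}
 Let $V_h\subset\HOz$ be the $P_1$ space on a shape regular simplicial mesh of size $h$.
 The Ritz projection $\Pi_h:\HOz\to V_h$ for the Laplacian, which we apply to pairs
 componentwise, is defined by $(\nabla(v-\Pi_hv),\nabla w)_\LT=0$ for all $w\in V_h$.
 It satisfies the Aubin-Nitsche estimate
\begin{equation}\label{eq:AN}
 \|v-\Pi_hv\|_\LT\lesssim h|v-\Pi_hv|_\HO\qquad\forall\,v\in\HOz.
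\end{equation}
 Indeed, let $r=v-\Pi_hv$ and let $\phi\in\HOz$ solve $-\Delta\phi=r$.  Then
 $\|\phi\|_{H^2(\O)}\lesssim\|r\|_\LT$ because $\O$ is convex \cite{Grisvard}, and the nodal
 interpolant $\phi_h$ satisfies $|\phi-\phi_h|_\HO\lesssim h|\phi|_{H^2(\O)}$ \cite{BS}.
 Hence $\|r\|_\LT^2=(\nabla r,\nabla(\phi-\phi_h))_\LT\lesssim h|r|_\HO\|r\|_\LT$.

\begin{lemma}\label{lem:Comparison}
 If $\bv\in\HOz\times\HOz$ and $\bv_h\in V_h\times V_h$ satisfy $\cB(\bv-\bv_h,\bw)=0$ for
 all $\bw\in V_h\times V_h$, then
\begin{equation*}
 \|\bv-\bv_h\|_\LT\leq\|\bv-\Pi_h\bv\|_\LT.
\end{equation*}
\end{lemma}
\begin{proof}
 Write $\be=\bv-\bv_h=(\xi,\theta)$ and take $\bw=(\Pi_h\theta,\Pi_h\xi)$.  The gradient
 terms in $\cB(\be,\bw)$ cancel, since $(\nabla\xi,\nabla\Pi_h\theta)_\LT$ and
 $(\nabla\theta,\nabla\Pi_h\xi)_\LT$ both equal $(\nabla\Pi_h\xi,\nabla\Pi_h\theta)_\LT$.
 What remains is $(\be,\Pi_h\be)_\LT=0$.  Therefore
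 $\|\be\|_\LT\leq\|\be-\Pi_h\be\|_\LT$, and $\be-\Pi_h\be=\bv-\Pi_h\bv$.
\end{proof}

\section{The Multigrid Algorithm}\label{sec:MG}
 The setting and the algorithm are those of \cite[Section~3]{BLS}.  The simplicial meshes
 $\cT_0,\cT_1,\ldots$ are nested, shape regular and quasi-uniform (with constants
 independent of the level), and $h_k=h_{k-1}/2$.  We denote the $P_1$ space on $\cT_k$ by
 $V_k\subset\HOz$ and put
\begin{equation*}
 X_k=V_k\times V_k\qquad\text{and}\qquad\rho_k=1+\beta^\frac12h_k^{-2},
\end{equation*}
 so that $\rho_{k+1}\leq4\rho_k$.

\subsection{A Mesh-Dependent Inner Product}
 For $v,w\in V_k$ let $(v,w)_k=h_k^d\sum_xv(x)w(x)$, the sum being over the interior
 vertices.\footnote{The weight is printed as $h_k^2$ in \cite{BLS}.  The equivalence in
 \eqref{eq:Scaling}, which is used there too, requires $h_k^d$.  We need no other property
 of this inner product.}
 Let $[\cdot,\cdot]_k$ be the corresponding inner product on $X_k$, with norm
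 $\trinorm{\cdot}_{0,k}$.  We write $\|\cdot\|_0$ for the operator norms induced by these
 norms.  The standard scaling and inverse estimates \cite{BS} read
\begin{equation}\label{eq:Scaling}
 \trinorm{\bv}_{0,k}\approx\|\bv\|_\LT\quad\text{and}\quad
 |\bv|_\HO\lesssim h_k^{-1}\|\bv\|_\LT\qquad\forall\,\bv\in X_k.
\end{equation}
 The symmetric operator $\fB_k$ on $X_k$ is defined by $[\fB_k\bv,\bw]_k=\cB(\bv,\bw)$.
 The injection of $X_{k-1}$ into $X_k$ is denoted by $I_{k-1}^k$, and its transpose for the
 mesh-dependent inner products by $I_k^{k-1}$.  By \eqref{eq:Scaling}, there is a constant
 $C_I$ with
\begin{equation}\label{eq:Transfer}
 \|I_k^{k-1}\|_0=\|I_{k-1}^k\|_0\leq C_I.
\end{equation}

\subsection{A Block-Diagonal Preconditioner}
 Let $\fC_k(p,y)=(L_kp,L_ky)$, where $L_k$ is any operator on $V_k$ that is symmetric for
 $(\cdot,\cdot)_k$ and satisfies $(L_kv,v)_k\approx\|v\|_\HB^2$.  We define
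\begin{equation*}
 \fA_k=\fB_k\fC_k^{-1}\fB_k\qquad\text{and}\qquad
 \trinorm{\bv}_{1,k}=[\fA_k\bv,\bv]_k^\frac12,
\end{equation*}
 and write $\|\cdot\|_1$ for the operator norm induced by $\trinorm{\cdot}_{1,k}$.

\begin{lemma}\label{lem:Fundamental}
 We have $\trinorm{\bv}_{1,k}\approx\|\bv\|_\HB$ on $X_k$.  In particular $\fA_k$ is
 positive definite and $\fB_k$ is invertible.  Moreover there are positive constants
 $C_{\min}\leq C_{\max}$ and $C_B$ such that
\begin{gather}
 C_{\min}\leq\lambda_{\min}(\fA_k)\leq\lambda_{\max}(\fA_k)\leq C_{\max}\rho_k,
 \label{eq:Spectrum}\\
 \|\fA_k^{-\frac12}\fB_k\fA_k^{-\frac12}\|_0\leq C_B.\label{eq:CB}
\end{gather}
\end{lemma}
\begin{proof}
 By \eqref{eq:Upper} and \eqref{eq:Lower},
\begin{equation*}
 \trinorm{\bv}_{1,k}=\max_{0\neq\bw\in X_k}\frac{[\fB_k\bv,\bw]_k}{[\fC_k\bw,\bw]_k^{1/2}}
 \approx\max_{0\neq\bw\in X_k}\frac{\cB(\bv,\bw)}{\|\bw\|_\HB}\approx\|\bv\|_\HB.
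\end{equation*}
 Now \eqref{eq:Scaling} gives
 $\trinorm{\bv}_{0,k}^2\lesssim\trinorm{\bv}_{1,k}^2\lesssim\rho_k\trinorm{\bv}_{0,k}^2$,
 which is \eqref{eq:Spectrum}, and \eqref{eq:Upper} gives
 $|[\fB_k\bv,\bw]_k|\lesssim\trinorm{\bv}_{1,k}\trinorm{\bw}_{1,k}$, which is \eqref{eq:CB}.
\end{proof}

\subsection{The $\bm W$-Cycle Algorithm}\label{subsec:WCycle}
 Fix a constant $C_\dag\geq C_{\max}$.  The damping factor is
\begin{equation*}
 \lambda_k=\begin{cases}
  2/\big(\lambda_{\min}(\fA_k)+\lambda_{\max}(\fA_k)\big)
     &\text{if $\beta^\frac12h_k^{-2}<1$},\\[2pt]
  1/(C_\dag\rho_k)&\text{if $\beta^\frac12h_k^{-2}\geq1$}.
 \end{cases}
\end{equation*}
 The equation $\fB_k\bx=\bb$ is solved exactly when $k=0$.  When $k\geq1$, one cycle with
 $m\geq1$ smoothing steps updates an approximation $\bx$ as follows.

\smallskip\noindent{\em Pre-Smoothing}\quad
 Repeat $m$ times: $\bx\leftarrow\bx+\lambda_k\fC_k^{-1}\fB_k(\bb-\fB_k\bx)$.

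\smallskip\noindent{\em Coarse Grid Correction}\quad
 Starting from zero, run two cycles of level $k-1$ for the right-hand side
 $I_k^{k-1}(\bb-\fB_k\bx)$.  With the result $\bx'$, set $\bx\leftarrow\bx+I_{k-1}^k\bx'$.

\smallskip\noindent{\em Post-Smoothing}\quad
 Repeat $m$ times: $\bx\leftarrow\bx+\lambda_k\fB_k\fC_k^{-1}(\bb-\fB_k\bx)$.

\section{Smoothing and Approximation Properties}\label{sec:SA}
\subsection{A Smoothing Property}
 Let $R_k=Id_k-\lambda_k\fA_k$, where $Id_k$ is the identity on $X_k$.  We put
\begin{equation*}
 \gamma=\frac{2C_{\max}-C_{\min}}{2C_{\max}+C_{\min}}\in(0,1)\qquad\text{and}\qquad
 \eta_k=\begin{cases}
  C_{\max}\gamma^{2m}&\text{if $\beta^\frac12h_k^{-2}<1$},\\[2pt]
  C_\dag m^{-1}&\text{if $\beta^\frac12h_k^{-2}\geq1$}.
 \end{cases}
\end{equation*}

\begin{lemma}\label{lem:Smoothing}
 Let $G$ be any linear operator on $X_k$ and let $E=R_k^mGR_k^m\fB_k$.  Then
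\begin{equation*}
 \|E\|_1\leq C_B\eta_k\rho_k\|G\|_0\qquad\text{and}\qquad
 \|E^2\fB_k^{-1}\|_0\leq C_B\eta_k\rho_k\|G\|_0^2.
\end{equation*}
\end{lemma}
\begin{proof}
 Let $t$ be an eigenvalue of $\fA_k$.  We use \eqref{eq:Spectrum}.  If
 $\beta^\frac12h_k^{-2}<1$, then the spectrum of $\fA_k$ lies in $[C_{\min},2C_{\max}]$,
 so $|1-\lambda_kt|\leq\gamma$, while $t\leq C_{\max}\rho_k$.  Otherwise $s=\lambda_kt$ lies
 in $(0,1]$, where $s(1-s)^{2m}\leq1/(2m+1)$.  In both cases $|1-\lambda_kt|\leq1$ and
 $t(1-\lambda_kt)^{2m}\leq\eta_k\rho_k$.  Thus $\|R_k\|_0\leq1$, and
 $K=\fA_k^\frac12R_k^m=R_k^m\fA_k^\frac12$ satisfies $\|K\|_0^2\leq\eta_k\rho_k$.

 With $W=\fA_k^{-\frac12}\fB_k\fA_k^{-\frac12}$ we have
\begin{equation}\label{eq:Factorizations}
 \fA_k^\frac12E\fA_k^{-\frac12}=KGKW\qquad\text{and}\qquad
 E^2\fB_k^{-1}=R_k^mG(KWK)GR_k^m.
\end{equation}
 Since $\|E\|_1=\|\fA_k^\frac12E\fA_k^{-\frac12}\|_0$, both estimates follow from
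 \eqref{eq:CB}.
\end{proof}

\subsection{An Approximation Property}
 For $k\geq1$ we define
\begin{equation*}
 D_k=\fB_k^{-1}-I_{k-1}^k\fB_{k-1}^{-1}I_k^{k-1}.
\end{equation*}

\begin{lemma}\label{lem:Approximation}
 There is a positive constant $C_A$ such that $\|D_k\|_0\leq C_A/\rho_k$.
\end{lemma}
\begin{proof}
 Given $\bff\in X_k$, we have $D_k\bff=\bv-\bv'$, where $\bv=(p,y)\in X_k$ and
 $\bv'\in X_{k-1}$ satisfy
\begin{equation*}
 \cB(\bv,\bw)=[\bff,\bw]_k\quad\forall\,\bw\in X_k,\qquad
 \cB(\bv',\bw)=[\bff,\bw]_k\quad\forall\,\bw\in X_{k-1}.
\end{equation*}
 Testing each equation as in \eqref{eq:Swap} and using \eqref{eq:Scaling}, we obtain
\begin{equation}\label{eq:LTBound}
 \|\bv\|_\LT+\|\bv'\|_\LT\lesssim\trinorm{\bff}_{0,k}.
\end{equation}
 Let $\br=(r_1,r_2)=\bv-\Pi\bv\in X_k$, where $\Pi$ is the Ritz projection onto $V_{k-1}$.
 By \eqref{eq:AN}, the equation for $\bv$ with $\bw=(r_1,-r_2)$, and \eqref{eq:LTBound},
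\begin{align*}
 \beta^\frac12h_k^{-2}\|\br\|_\LT^2\lesssim\beta^\frac12|\br|_\HO^2
 &=\beta^\frac12(\nabla p,\nabla r_1)_\LT+\beta^\frac12(\nabla y,\nabla r_2)_\LT\\
 &=[\bff,(r_1,-r_2)]_k+(y,r_1)_\LT-(p,r_2)_\LT\\
 &\lesssim\trinorm{\bff}_{0,k}\|\br\|_\LT.
\end{align*}
 Lemma~\ref{lem:Comparison} gives $\|\bv-\bv'\|_\LT\leq\|\br\|_\LT$, and hence
\begin{equation*}
 \rho_k\|\bv-\bv'\|_\LT\leq\|\bv\|_\LT+\|\bv'\|_\LT+\beta^\frac12h_k^{-2}\|\br\|_\LT
 \lesssim\trinorm{\bff}_{0,k}.
\end{equation*}
 The lemma follows from \eqref{eq:Scaling}.
\end{proof}

\section{Convergence Analysis of the $W$-Cycle Algorithm}\label{sec:Convergence}
 Denote by $E_k$ the operator that maps the error $\fB_k^{-1}\bb-\bx$ before a cycle of level
 $k$ to the error after it, so that $E_0=0$.  We read off $E_k$ from
 Section~\ref{subsec:WCycle}.  A pre-smoothing step multiplies the \emph{residual}
 $\bb-\fB_k\bx$ by $R_k$.  If $\bff$ is the residual after pre-smoothing, then the error at
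 that point is $\fB_k^{-1}\bff$, and the two coarse cycles return
 $\bx'=(Id_{k-1}-E_{k-1}^2)\fB_{k-1}^{-1}I_k^{k-1}\bff$.  Finally, a post-smoothing step
 multiplies the \emph{error} by $R_k$.  Consequently, for $k\geq1$,
\begin{equation}\label{eq:Recursion}
 E_k=R_k^mG_kR_k^m\fB_k,\qquad\text{where}\quad
 G_k=D_k+I_{k-1}^kE_{k-1}^2\fB_{k-1}^{-1}I_k^{k-1}.
\end{equation}

\begin{theorem}\label{thm:WCycle}
 Let $\O$ be convex, and let the meshes and the algorithm be as in Section~\ref{sec:MG}.
 There exist positive constants $C_\sharp$ and $C_\flat$ and a positive integer $m_*$, all
 independent of $k$ and $\beta$, such that for $m\geq m_*$ and $k\geq1$
\begin{alignat}{2}
 \|E_k\|_1&\leq2C_\sharp\gamma^{2m}&\qquad&\text{if $\beta^\frac12h_k^{-2}<1$},
 \label{eq:Coarse}\\
 \|E_k\|_1&\leq2C_\flat m^{-1}&&\text{if $\beta^\frac12h_k^{-2}\geq1$}.\label{eq:Fine}
\end{alignat}
\end{theorem}
\begin{proof}
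 Let $\eta=\max(C_{\max}\gamma^{2m},C_\dag m^{-1})$, which bounds every $\eta_k$, and choose
 $m_*$ so that $16C_I^2C_BC_A\eta\leq1$ for $m\geq m_*$.  We claim that
\begin{equation}\label{eq:Claim}
 \|G_k\|_0\leq2C_A/\rho_k\qquad\forall\,k\geq1.
\end{equation}
 For $k=1$ this follows from Lemma~\ref{lem:Approximation}, because $G_1=D_1$.  If it holds
 for $k$, then \eqref{eq:Recursion}, \eqref{eq:Transfer}, the second estimate in
 Lemma~\ref{lem:Smoothing} and $\rho_{k+1}\leq4\rho_k$ give
\begin{equation}\label{eq:Step}
 \|G_{k+1}-D_{k+1}\|_0\leq C_I^2C_B\eta\rho_k\Big(\frac{2C_A}{\rho_k}\Big)^2
 \leq\frac{16C_I^2C_BC_A^2\eta}{\rho_{k+1}}\leq\frac{C_A}{\rho_{k+1}},
\end{equation}
 and Lemma~\ref{lem:Approximation} yields \eqref{eq:Claim} for $k+1$.

 By \eqref{eq:Claim} and the first estimate in Lemma~\ref{lem:Smoothing}, we have
 $\|E_k\|_1\leq2C_AC_B\eta_k$.  This is the assertion with $C_\sharp=C_AC_BC_{\max}$ and
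 $C_\flat=C_AC_BC_\dag$.
\end{proof}

\begin{remark}\label{rem:Constants}
 Theorem~\ref{thm:WCycle} contains \cite[Theorem~5.5]{BLS}, with the same norm and the same
 $\gamma$.  There the two cases are written as $k\leq k_*$ and $k\geq k_*+1$, and the
 right-hand side of \eqref{eq:Fine} has the additional nonnegative term
 $4^{1-2^{k-k_*}}(2C_\sharp\gamma^{2m})$.

 In \cite{BLS} the numbers $C_\sharp$ and $C_\flat$ are constants for which the two-grid
 operator $\hat E_k=R_k^mD_kR_k^m\fB_k$ is bounded by $C_\sharp\gamma^{2m}$ and
 $C_\flat m^{-1}$ in the two cases.  Ours have this property, by
 Lemmas~\ref{lem:Smoothing} and \ref{lem:Approximation}, and any other such pair will do
 as well.  Indeed, Lemma~\ref{lem:Smoothing} with $G=G_k-D_k$ and \eqref{eq:Step} give
 $\|E_k-\hat E_k\|_1\lesssim\eta\,\eta_k$.  Since $\eta\to0$ as $m\to\infty$, this
 difference is at most $C_\sharp\gamma^{2m}$ (resp., $C_\flat m^{-1}$) once $m_*$ has been
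 enlarged, independently of $k$ and $\beta$.
\end{remark}

\begin{remark}\label{rem:Nonsymmetric}
 The proof also covers $m_1\geq0$ pre-smoothing and $m_2\geq0$ post-smoothing steps.  Then
 $E_k=R_k^{m_2}G_kR_k^{m_1}\fB_k$.  With $K_i=\fA_k^\frac12R_k^{m_i}$, the two products in
 \eqref{eq:Factorizations} become $K_2GK_1W$ and $R_k^{m_2}G(K_1WK_2)GR_k^{m_1}$, and the
 eigenvalue bounds apply to each $K_i$.  Hence \eqref{eq:Coarse} and \eqref{eq:Fine} hold
 with $\gamma^{m_1+m_2}$ in place of $\gamma^{2m}$ and
 $[\max(1,m_1)\max(1,m_2)]^{-\frac12}$ in place of $m^{-1}$, provided $m_1+m_2$ exceeds a
 threshold independent of $k$ and $\beta$.
\end{remark}

\section{Concluding Remarks}\label{sec:Conclusions}
 The continuous problem enters the proof only through the estimate \eqref{eq:AN} for the
 Laplacian, which does not involve $\beta$ and is the only place where convexity is used.
 The two regimes of $\beta^\frac12h_k^{-2}$ require separate arguments only in the
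 eigenvalue calculation for the smoother.

 The small factor $\eta$ in \eqref{eq:Step} comes from the smoothing steps that lie between
 the coarse grid corrections of two consecutive cycles, so the argument does not apply to
 the $V$-cycle.  Nor does it explain the convergence for $m=1$ and on nonconvex domains
 that is observed numerically in \cite{BLS}.  We have not considered state equations with
 convection, such as those in \cite{Liu}.

\begin{thebibliography}{99}
\bibitem{BLiS} S.C. Brenner, H. Li and L.-Y. Sung,
 Multigrid methods for saddle point problems: Stokes and Lam\'e systems,
 \emph{Numer. Math.} 128 (2014), 193--216.
\bibitem{BLS} S.C. Brenner, S. Liu and L.-Y. Sung,
 Multigrid methods for saddle point problems: Karush-Kuhn-Tucker systems,
 arXiv:1811.12434, 2018.  (Numbered references are to this version.)
\bibitem{BLS2020} S.C. Brenner, S. Liu and L.-Y. Sung,
 Multigrid methods for saddle point problems: Optimality systems,
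 \emph{J. Comput. Appl. Math.} 372 (2020), 112733.
\bibitem{BS} S.C. Brenner and L.R. Scott,
 \emph{The Mathematical Theory of Finite Element Methods}, third edition, Springer, 2008.
\bibitem{Grisvard} P. Grisvard,
 \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.
\bibitem{Hackbusch} W. Hackbusch,
 \emph{Multi-Grid Methods and Applications}, Springer, 1985.
\bibitem{Hinze} M. Hinze,
 A variational discretization concept in control constrained optimization: the
 linear-quadratic case, \emph{Comput. Optim. Appl.} 30 (2005), 45--61.
\bibitem{HPUU} M. Hinze, R. Pinnau, M. Ulbrich and S. Ulbrich,
 \emph{Optimization with PDE Constraints}, Springer, 2009.
\bibitem{Liu} S. Liu,
 Robust multigrid methods for discontinuous Galerkin discretizations of an elliptic optimal
 control problem, arXiv:2305.06317, 2023.
\bibitem{OR} M.A. Olshanskii and A. Reusken,
 On the convergence of a multigrid method for linear reaction-diffusion problems,
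 \emph{Computing} 65 (2000), 193--202.
\bibitem{SSZ} J. Sch\"oberl, R. Simon and W. Zulehner,
 A robust multigrid method for elliptic optimal control problems,
 \emph{SIAM J. Numer. Anal.} 49 (2011), 1482--1503.
\bibitem{TZ} S. Takacs and W. Zulehner,
 Convergence analysis of all-at-once multigrid methods for elliptic control problems under
 partial elliptic regularity, \emph{SIAM J. Numer. Anal.} 51 (2013), 1853--1874.
\bibitem{Troltzsch} F. Tr\"oltzsch,
 \emph{Optimal Control of Partial Differential Equations}, American Mathematical Society,
 2010.
\bibitem{Wheeler} M.F. Wheeler,
 A priori $L_2$ error estimates for Galerkin approximations to parabolic partial
 differential equations, \emph{SIAM J. Numer. Anal.} 10 (1973), 723--759.
\end{thebibliography}
\end{document}
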